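# The cost of column generation when only a Slater point is known

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the oracle calls needed to maximize a linear function over a convex body in $\mathbb R^m$, and to solve the associated primal problem, when a Slater point is given but no inner or outer ball. Let $s$ bound the Minkowski asymmetry of the body about this point. With an exact, positively homogeneous pricing oracle, the deterministic complexity of relative accuracy $\varepsilon\le 1$ is $\Theta(m\log(ms/\varepsilon))$, whatever the conditioning. The term $m\log m$ is needed even for centrally symmetric bodies, where an approximation ratio $\alpha\in[2,m]$ costs $\Theta(m\log m/\log\alpha)$ calls. For large $m$ and $\alpha\le m^{1/6}$, this lower bound extends to randomized methods if the oracle is slightly inexact. With a separation oracle and known radii $r,R$, our first upper bound grows by only $O(m\log\log(4R/r))$. Computation between calls is not counted.

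**Keywords** Nondifferentiable optimization · Oracle complexity · Column generation · Slater point · Minkowski asymmetry

**Mathematics Subject Classification** 90C25 · 90C60 · 52A20

## 1 Introduction

We study the pair of problems

$$z^*:=\max\ ud,\qquad \sigma(u):=\max_{a\in\mathcal A}ua\le 1, \tag{1.1}$$

$$\min\ \sum_a\lambda_a,\qquad \sum_a\lambda_a a=d,\quad \lambda\ge0. \tag{1.2}$$

Here $m\ge2$, $u$ is an $m$-row and $d\neq0$ is an $m$-column. The set $\mathcal A$ of columns is compact (finite in linear programming), and $\lambda$ has finite support. We assume that $U:=\{u:\sigma(u)\le1\}$ is bounded, i.e., $\sigma(u)>0$ for $u\ne0$.

The origin is a Slater point. We say that its *asymmetry* is at most $s\ge 1$ if

$$\sigma(-u)\le s\,\sigma(u)\quad\text{for all }u. \tag{1.3}$$

An instance is *symmetric* if $\mathcal A=-\mathcal A$. Then $\sigma(\cdot)$ is a norm, and $z^*$ is the dual norm of $d$.

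The columns are known only through a *pricing oracle*. Given $u$, it returns some $a\in\mathcal A$ with

$$ua\ge\sigma(u)/\omega, \tag{1.4}$$

where $\omega\ge1$. The oracle is *exact* if $\omega=1$. Its choice among admissible answers may depend on earlier calls.

An *$\alpha$-solution* is a pair $(\hat\lambda,\hat u)$ such that

$$\hat\lambda\text{ is feasible in (1.2)},\qquad \sigma(\hat u)\le\omega,\qquad \sum_a\hat\lambda_a\le\alpha\,\hat ud, \tag{1.5}$$

and $\hat\lambda$ uses only returned columns, or their opposites if the instance is known to be symmetric. By weak duality, (1.5) implies $\hat ud\ge z^*/\alpha$.

Constraints of the form (1.1) make up the conic case of Kiwiel and Lemaréchal [9, Sect. 3.2]. Their bundle method relies on a Slater point and needs no bounded domain. They expect the choice of this point to affect efficiency, but their analysis is asymptotic. The usual complexity estimates assume more: radii $r$ and $R$ of balls inside and around $U$. We ask *how many calls are needed when the Slater point is all that is known*.

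All constants hidden in the following statements are absolute.

**Theorem 1.1** *Let $s\ge1$ and $\varepsilon\in\,]0,1]$. With an exact oracle, the least number of calls with which a deterministic method can guarantee a $(1+\varepsilon)$-solution of every instance satisfying* (1.3) *is*

$$\Theta\big(m\log(ms/\varepsilon)\big).$$

*With an inexact oracle, $O(m\log(ms\omega/\varepsilon))$ calls suffice, and neither $s$ nor $\omega$ need be known.*

The least expected term is $m\log m$, which remains even with a perfectly centered Slater point and a crude accuracy.

**Theorem 1.2** *Consider symmetric instances, and let $2\le\alpha\le m$.*

1. *With an exact oracle, the deterministic complexity of finding an $\alpha$-solution is $\Theta(m\log m/\log\alpha)$. The upper bound holds for all $\omega\le2$.*
2. *There is $c>0$ such that, for large $m$ and $\alpha\le m^{1/6}$, any randomized method making at most $c\,m\log m/\log\alpha$ calls succeeds with probability at most $1/m$ on some instance, with some oracle having $\omega=1+m^{-1/8}$.*

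Without homogeneous pricing, the radii come back, but only through a double logarithm.

**Theorem 1.3** *Let* (1.3) *hold and let $\varepsilon\in\,]0,1]$. Suppose that $U$ is given by a separation oracle and lies between two balls centered at $0$, of known radii $r\le R$. Then a $(1+\varepsilon)$-solution with $\hat u\in U$ can be found in*

$$O\big(m\log(ms/\varepsilon)+m\log\log(4R/r)\big)$$

*calls. If $R/r\ge m^3s$, every deterministic method needs in the worst case*

$$\Omega\Big(m\log(ms/\varepsilon)+\frac{m\log\log(R/r)}{\log m}\Big)$$

*calls.*

Section 2 explains the arguments and their sources, and Sect. 3 relates the model to column generation. The method is stated in Sect. 4 and analyzed in Sect. 5. Section 6 contains the lower bounds, and Sect. 7 treats separation oracles.

## 2 The main ideas

### 2.1 Volumes instead of radii

A cutting-plane method needs only a starting set whose volume is comparable with that of $U$. In the symmetric case, $m$ exact calls give a parallelepiped around $U$ and a cross-polytope inside $U$, with volume ratio $m!$. The centroid method then works off the logarithm of this ratio.

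Both tools are classical. The triangular start is that of Betke and Henk [3], who used it to approximate volumes. The centroid method is due to Levin [10] and Newman [16]. For the asymmetry measure (1.3), see [1].

The standard estimate with a separation oracle is $O(m\log(2R/(r\varepsilon)))$; see [14] and the review in [5]. Matching bounds for feasibility and convex minimization, in terms of Euclidean radii, are now known in all dimensions [17]. Radial and relative-scale methods [15,18] depend polynomially on similar parameters. The reduction from a dual norm to the original norm in [7] also assumes given radii. Since (1.3) always holds with $s=R/r$, Theorem 1.1 recovers the standard estimate up to $m\log m$. However, $R/r$ may be arbitrarily large while $s=1$.

### 2.2 Cuts that become steeper

Our main contribution is the lower bound of Theorem 1.2. The classical resisting oracles [4,14] protect their earlier answers by making new cuts flatter. Their gap shrinks geometrically from one round of $m$ calls to the next, which gives only $\Omega(m)$ calls at constant accuracy.

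We keep the gap essentially fixed and make the cuts *steeper*, by a factor $32\alpha$ after each stage of about $m/10$ calls. Two difficulties arise.

- A steep new cut must not overtake an old answer. We add auxiliary columns, which force each answer to be at least the distance from the trial point to a certain subspace. A random direction orthogonal to this subspace sees only about $m^{-1/2}$ of that distance. The slopes therefore have room to grow by a power of $m$.
- A good point must survive about $m\log m$ cuts, so it cannot move orthogonally to all of them. We let it move orthogonally to those which are becoming tight, and show that these are few.

The second device is borrowed from discrepancy theory [11,12]. Hiding future cuts in random directions is a standard technique; see [13].

### 2.3 Asymmetry as a form of accuracy

Subtracting a multiple of $d$ from every column does not change the pricing problem. Yet it can turn a symmetric instance, to be solved to accuracy about $1/s$, into an instance of asymmetry $s$, to be solved within a factor 2. A single nested-interval construction, adapted from [14], thus gives both remaining terms of Theorem 1.1.

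## 3 Application: column generation

Consider $\min\{c\lambda: A\lambda=d,\ \lambda\ge0\}$, with a bounded dual feasible set and a known $u^0$ satisfying $u^0A<c$. Moving the origin to $u^0$ gives (1.1), with columns $A_i/(c_i-u^0A_i)$. Accuracy is then relative to the gap at $u^0$.

The oracle (1.4) becomes the ratio pricing of [9, (3.11)]. Ordinary pricing, which maximizes $uA_i-c_i$, gives a separation oracle and falls under Theorem 1.3.

Minimizing $\|\lambda\|_1$ subject to $A\lambda=d$ is a symmetric instance. Covering problems with nonnegative data, such as cutting stock, become symmetric if all sign changes of the columns are allowed; one then prices at the vector of absolute values of $u$. Our upper bounds apply to covering problems, but our lower bounds make no claim about that subclass.

## 4 The conic centroid method

The following procedure takes a polytope $P$ with $0$ in its interior, an objective $g\ne0$ and a tolerance $\varepsilon\in\,]0,1]$.

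**Procedure 4.1** Set $\hat u=0$.

Step 1 (*Stopping test*). Compute $\bar z=\max_{u\in P}ug$. If $\bar z\le(1+\varepsilon)\hat ug$, return $P$ and $\hat u$.

Step 2 (*Oracle call*). Let $u$ be the centroid of $S:=\{u'\in P:u'g\ge\hat ug\}$. Call the oracle at $u$ to obtain $a$.

Step 3 (*Update*). Append the constraint $u'a\le1$ to $P$. Set $\check u=u/(ua)$, and replace $\hat u$ by $\check u$ if $\check ug>\hat ug$. Go to Step 1. □

In Step 2, $S$ has nonempty interior, so $ug>0$. Hence $u\ne0$ and $ua>0$. The point $\check u$ is the conic interpolation of [9], also applied when $ua<1$; for an exact oracle its value is Farley's bound [6]. By (1.4), we always have $\sigma(\hat u)\le\omega$.

**Algorithm 4.2** A number $\bar s\ge s\omega$ is given.

Step A (*Triangular start*). For $k=1,\dots,m$, choose $u^k\ne0$ with $u^ka^j=0$ for all $j<k$. Call the oracle at $u^k$ to obtain $a^k$, and rescale $u^k$ so that $u^ka^k=1$.

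Step B (*Bounding the restricted dual*). Set $d^0=-\sum_k a^k$ and

$$\Delta:=\{u:\ ua^k\le1\ (k\le m),\ \ ud^0\le3m\bar s\}.$$

Run Procedure 4.1 on $(\Delta,d^0,1)$. Delete the artificial constraint $ud^0\le 3m\bar s$ from the returned $P$.

Step C (*Optimization*). Run Procedure 4.1 on $(P,d,\varepsilon)$. Output $\hat u$ and an optimal multiplier vector $\hat\lambda$ of the last linear program. □

We will remove the need for $\bar s$ below. Centroids are taken to be exact, since we count only oracle calls; see [2] for their approximation by sampling.

## 5 Complexity of the method

We use Grünbaum's inequality [8]: a halfspace whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume.

### 5.1 Small relative errors

The matrix $(u^ka^j)$ from Step A is triangular with unit diagonal. We may therefore measure volumes in the coordinates $x_k=ua^k$.

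**Lemma 5.1** *Let $W:=\operatorname{conv}\{\pm u^k/\bar s\}$. Then $W\subset U\subset\Delta$, and*

$$\operatorname{vol}W=\frac{(2/\bar s)^m}{m!},\qquad \operatorname{vol}\Delta\le\frac{(4m\bar s)^m}{m!}.$$

*Proof* We have $\sigma(u^k)\le\omega$ and $\sigma(-u^k)\le s\omega$, so $W\subset U$. Next,

$$ud^0\le m\sigma(-u)\le ms\,\sigma(u), \tag{5.1}$$

so $U\subset\Delta$. The $u^k$ have determinant 1 in our coordinates, which gives $\operatorname{vol}W$. With $y_k=1-x_k$, the set $\Delta$ is the simplex $\{y\ge0:\sum y_k\le m+3m\bar s\}$. □

**Lemma 5.2** *If $U\subset P\subset\Delta$ initially, Procedure 4.1 makes at most $3+2.2\,m\ln(4m\bar s^2/\varepsilon)$ calls.*

*Proof* Let $S^+\subset S$ be the set obtained after a call at $u$. If $ua\ge1$, then $u'a\le ua$ on $S^+$. If $ua<1$, then $u'g\ge\check ug>ug$ on $S^+$. In both cases, $\operatorname{vol}S^+\le(1-1/e)\operatorname{vol}S$.

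Suppose that the stopping test fails. Let $\bar u\in P$ attain $\bar z$, and put $W_+=\{u\in W:ug\ge0\}$. Then $(\bar u+\varepsilon W_+)/(1+\varepsilon)\subset S$, and $W_+$ has half the volume of $W$. If an $N$th call occurs, it follows that

$$\tfrac12(\varepsilon/2)^m\operatorname{vol}W\le(1-1/e)^{N-1}\operatorname{vol}\Delta .$$

Conclude with Lemma 5.1 and $-\ln(1-1/e)>1/2.2$. □

**Proposition 5.3** *Algorithm 4.2 finds a $(1+\varepsilon)$-solution in at most $7m\ln(4m\bar s^2/\varepsilon)$ calls. If no $\bar s$ is given, $O(m\log(ms\omega/\varepsilon))$ calls suffice.*

*Proof* When the procedure stops in Step B, (5.1) gives

$$\max_{u\in P}ud^0\le2\hat ud^0\le2m\bar s .$$

The artificial constraint is thus nowhere active on $P$. By convexity, deleting it does not change $P$.

Step C therefore uses only returned columns, and linear programming duality gives a feasible $\hat\lambda$ of cost $\bar z\le(1+\varepsilon)\hat ud$. The count follows from Lemma 5.2, applied twice.

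If $\bar s$ is unknown, try Step B with $\bar s=2m,(2m)^2,(2m)^4,\dots$ Abandon a trial if it exceeds the bound of Lemma 5.2, or if it ends with $\max_Pud^0=3m\bar s$. Success occurs for some $\bar s\le\max\{2m,(s\omega)^2\}$. Since $\ln\bar s$ doubles each time, all trials together cost $O(m\log(ms\omega))$ calls.

The successful $P$ lies in $\Delta$ and is described by returned columns, so it contains $U$. The proof of Lemma 5.2 then applies to Step C, with $W=\operatorname{conv}\{\pm u^k/(s\omega)\}$. □

### 5.2 Large approximation ratios

In the symmetric case, a large ratio $\alpha$ allows each call to remove most of the volume.

**Proposition 5.4** *For a symmetric instance with $\omega\le2$, and for $\alpha\ge10^4$, an $\alpha$-solution can be found in at most $m+1+4m\ln(4m)/\ln\alpha$ calls.*

*Proof* After Step A, take $\bar s=2$ and $P=\{u:|ua^k|\le1,\ k\le m\}$. Then $\operatorname{vol}P=2^m$ and $\operatorname{vol}W=1/m!$. Run Procedure 4.1 with $g=d$ and three changes:

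- stop when $\bar z\le\alpha\hat ud$;
- use $S=\{u'\in P:u'd\ge\frac\alpha2\hat ud\}$;
- append both constraints $\pm u'a\le1$.

The output is an $\alpha$-solution, as before. Until termination, $S\supset(\bar u+W_+)/2$, so $\operatorname{vol}S\ge2^{-m-1}/m!$. Since $2\,m!\le m^m$, it suffices to prove that each call multiplies $\operatorname{vol}S$ by at most $\alpha^{-1/4}$.

Put $\mu=\sqrt{\alpha/2}$, and let $u'$ be uniform on $S$, with mean $u$. If $ua\le\mu$, then $u'd\ge\mu\,ud$ on $S^+$. Markov's inequality gives $\operatorname{vol}S^+\le\operatorname{vol}S/\mu$.

Suppose now that $V:=ua>\mu$. The variable $X=u'a$ has mean $V$ and, by the Brunn–Minkowski inequality, a log-concave density $\pi$. Fix $y\in[-1,1]$. We claim that $\pi(V)\ge\pi(y)/3$.

Otherwise, consider the decreasing exponential function which agrees with $\pi$ at $y$ and $V$. It lies below $\pi$ on $[y,V]$ and above $\pi$ beyond $V$. Integration gives $\Pr(X\ge V)\le\frac12\Pr(y\le X\le V)$. Hence $\Pr(X\ge V)\le1/3$, contrary to Grünbaum's inequality.

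The claim and log-concavity give $1\ge(V-1)\pi(y)/3$. Therefore

$$\frac{\operatorname{vol}S^+}{\operatorname{vol}S}\le\Pr(|X|\le1)\le\frac6{\mu-1}.$$

Finally, $1/\mu\le6/(\mu-1)\le\alpha^{-1/4}$ for $\alpha\ge10^4$. □

## 6 Lower bounds

We use only two consequences of (1.5), namely $\sigma(\hat u)\le\omega$ and $\hat ud\ge z^*/\alpha$. If a method makes fewer than $N$ calls, we regard its output as a further trial point, repeated if necessary. It then produces $u^1,\dots,u^N$, with $u^N=\hat u$. Rows and columns are now identified, and $|\cdot|$ is the Euclidean norm.

### 6.1 A point that survives all the cuts

Let $d$ be a unit vector, let $\alpha\ge2$, and let $m$ exceed a sufficiently large absolute constant. Put

$$q=\lfloor m/10\rfloor,\qquad T=\max\Big\{1,\Big\lfloor\frac{\ln m}{5\ln(32\alpha)}\Big\rfloor\Big\},\qquad N=qT.$$

Then $T\le\ln m$ and $N=\Omega(m\log m/\log\alpha)$. Divide the $N$ calls into $T$ *stages* of $q$ consecutive calls. Set

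$$\eta=\tfrac12m^{-1/8},\qquad \delta=4\sqrt{(\ln m)/m},$$

and, for stage $t$,

$$\alpha_t=4\alpha(1-\eta)^t,\qquad G_t=\frac{(32\alpha)^t\ln m}{\eta},\qquad \theta_t=\frac{\alpha_t}{G_t}.$$

These choices give

$$2\alpha\le\alpha_t\le4\alpha,\qquad \theta_t\le\theta:=\frac{\eta}{8\ln m}. \tag{6.1}$$

If $32\alpha>m^{1/5}$, then $T=1$. Otherwise $(32\alpha)^T\le m^{1/5}$, so that

$$G_T\delta\le8m^{-7/40}(\ln m)^{3/2}\le\eta. \tag{6.2}$$

Start from $v^0=d$. After receiving $u^j$ in stage $t$, choose a unit vector $p^j$ and define

$$a^j=\alpha_td-G_tp^j,\qquad v^j=v^{j-1}+\theta_tp^j. \tag{6.3}$$

To describe $p^j$, let $w=v^{j-1}-v^{(t-1)q}$ be the displacement since the stage began. For each call $i$ belonging to an earlier stage $t'<t$, put

$$y^i=2^{t-t'}G_{t'}p^i,\qquad\text{and let}\quad Q(x)=\sum_i(xy^i)^2 .$$

The quadratic form $Q$ stays fixed during the stage. Draw $p^j$ uniformly from the unit vectors orthogonal to:

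(a) $v^{j-1}$ and the *checkpoints* $v^{kT}$, $0\le kT<j$;

(b) the earlier $p^i$ of the current stage;

(c) $q$ leading eigenvectors of $Q$, and $\nabla Q(w)$;

(d) all $y^i$ with $|wy^i|\ge1/2$.

This is the *oblivious* construction: it does not depend on the method. In the *adaptive* construction, $p^j$ must also be orthogonal to:

(e) all trial points of the current stage, including $u^j$.

**Lemma 6.1** *In both constructions, each $p^j$ is drawn from a subspace of dimension at least $m/2$. Moreover, $v^Nd=1$ and $|v^Na^i|\le1$ for all $i\le N$.*

*Proof* Fix a stage $t$. For a call $i$ in stage $t'<t$,

$$\theta_t|y^i|\le4\alpha(16\alpha)^{-(t-t')}=\tfrac14(16\alpha)^{-(t-t'-1)}. \tag{6.4}$$

Each stage has $q$ calls, so $\theta_t^2\operatorname{tr}Q\le q/8$. By (c), $Q(p^j)\le\operatorname{tr}Q/q$, and

$$Q(w+\theta_tp^j)=Q(w)+\theta_t^2Q(p^j)\le Q(w)+1/8.$$

Thus $Q(w)\le q/8$ throughout the stage, and (d) involves at most $q/2$ vectors. Altogether, (a)–(e) involve at most $4.5q+1\le m/2$ vectors. This proves the first statement.

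All $p^j$ are orthogonal to $v^0=d$, so $v^jd=1$. By (a) and (6.3), $v^ia^i=0$. By (b), the remaining steps of the stage $t'$ containing $i$ do not change this product.

In a later stage $t$, a step changes $wy^i$ by at most $1/4$, by (6.4). It does not change it at all once $|wy^i|\ge1/2$, by (d). The total displacement $w$ of that stage thus satisfies $|wy^i|\le1$, which means $|wa^i|\le2^{t'-t}$. Sum over $t>t'$. □

### 6.2 The answers of the oracle

Introduce the symmetric convex sets

$$B^j=\{b:|b|\le1,\ |v^ib|\le\tfrac12\ \text{ for }0\le i<j\},$$

$$\bar B=\{b:|b|\le1,\ |v^ib|\le\tfrac{1+\eta}2\ \text{ for }0\le i\le N\}.$$

The sets $B^j$ decrease with $j$, and $\bar B\subset(1+\eta)B^j$. Since $|v^i|\le1+N\theta\le m/2$, all these sets contain the ball of radius $1/m$.

Let $b^j$ maximize $u^jb$ over $B^j$, and put $\beta^j=u^jb^j$. Note that $b^j$ is determined before $p^j$ is drawn. The *prescribed answer* at $u^j$ is a best column among

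$$\{\pm a^i,\ \pm b^i:\ i\le j\}.$$

Call its value $\sigma^j$, so that

$$\sigma^j\ge\max\{\beta^j,|u^ja^j|\}. \tag{6.5}$$

**Lemma 6.2** *Suppose that the method receives the prescribed answers. In both constructions, with probability at least $1-1/m$,*

$$b^j\in\bar B\quad\text{and}\quad|u^jp^i|\le\delta\beta^j\qquad\text{for all }1\le j\le i\le N. \tag{6.6}$$

*Proof* Let $p$ be uniform on the unit sphere of a subspace of dimension $k\ge m/2$. Comparing even moments with those of a Gaussian gives

$$\mathbb E\exp(xp)\le\exp(|x|^2/2k)\le\exp(|x|^2/m).$$

Hence, if the vectors $x^l$ are known before any of the $p^l$ in the sum is drawn, successive conditioning and Chernoff's bound give

$$\Pr\Big(\Big|\sum_lx^lp^l\Big|>\delta\Big(\sum_l|x^l|^2\Big)^{1/2}\Big)\le2e^{-m\delta^2/4}=2m^{-4}. \tag{6.7}$$

Fix $j\le i$, and apply (6.7) to $(v^i-v^{j-1})b^j$. Outside the exceptional event, this number is at most $\delta\theta\sqrt N\le\eta/2$ in absolute value. Since $|v^{j-1}b^j|\le1/2$, these inequalities for all $i\ge j$ give $b^j\in\bar B$.

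Next, let $E$ be the span of the checkpoints $v^{kT}$ with $kT<j$. Every $v^l$ with $l<j$ lies within $T\theta\le1/2$ of $E$. Consequently, $B^j$ contains all unit vectors orthogonal to $E$. If $x$ is the component of $u^j$ orthogonal to $E$, we obtain $\beta^j\ge|x|$.

By (a), $u^jp^i=xp^i$. Outside the exceptional event of (6.7), this is at most $\delta|x|\le\delta\beta^j$ in absolute value. The total probability of failure is at most $4N^2m^{-4}\le1/m$. □

**Proposition 6.3** *For every deterministic method making fewer than $N$ calls, there is a finite symmetric instance, with an exact oracle, for which it finds no $\alpha$-solution.*

*Proof* Fix an outcome of the adaptive construction satisfying (6.6). Let $\mathcal A$ consist of all $\pm a^i$, all $\pm b^i$, and the coordinate vectors multiplied by $\pm1/m$.

We check that the answer at $u^j$, in stage $t$, is exact. The scaled coordinate vectors and the later $b^i$ lie in $B^j$, so their values are at most $\beta^j\le\sigma^j$. If $i\ge j$ belongs to stage $t$, condition (e) gives

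$$|u^ja^i|=\alpha_t|u^jd|=|u^ja^j|\le\sigma^j. \tag{6.8}$$

If $i$ belongs to a later stage, then $T\ge2$ and (6.2) applies. With (6.6), we get

$$|u^ja^i|\le(1-\eta)\alpha_t|u^jd|+\eta\beta^j\le\sigma^j.$$

Thus $\sigma(u^j)=\sigma^j$.

By Lemma 6.1 and the definition of $\bar B$, the point $v^N$ is feasible, so $z^*\ge1$. By (6.8) and (6.1), a feasible $u^N$ has $u^Nd\le1/(2\alpha)$. □

*Remark 6.4* By (6.8), adding the columns $\pm2\alpha d$ leaves all answers exact, but lowers $z^*$ to at most $1/(2\alpha)$. The method therefore cannot even locate the *number* $z^*$ in an interval of the form $[z,\alpha z]$. □

**Proposition 6.5** *Let $32\alpha\le m^{1/5}$. For every randomized method making fewer than $N$ calls, there are a symmetric instance and an oracle with $\omega=1+2\eta$ for which it finds an $\alpha$-solution with probability at most $1/m$.*

*Proof* Use the oblivious construction and $\mathcal A=\{\pm a^i:i\le N\}\cup\bar B$. This random instance is independent of the method and of its random choices. Again, $z^*\ge1$.

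Suppose that (6.6) holds, and let $j$ belong to stage $t$. The prescribed answer lies in $\mathcal A$. By (6.2), (6.5) and (6.6),

$$\alpha_t|u^jd|\le|u^ja^j|+\eta\beta^j\le(1+\eta)\sigma^j. \tag{6.9}$$

For $i>j$, it follows that $|u^ja^i|\le\alpha_t|u^jd|+\eta\beta^j\le(1+2\eta)\sigma^j$. The columns in $\bar B$ have value at most $(1+\eta)\beta^j$. Hence the prescribed answer satisfies (1.4). Moreover, if $\sigma(u^N)\le\omega$, then (6.9) gives

$$u^Nd\le\frac{(1+\eta)(1+2\eta)}{2\alpha}<\frac1\alpha .$$

Let the oracle give the prescribed answers as long as they are admissible, and exact answers afterwards. This oracle is always valid, and the method fails with probability at least $1-1/m$. By averaging, the same holds for some fixed instance. □

### 6.3 Accuracy and asymmetry

Now let $m\ge2$ be arbitrary. Write $u=(\tau,x)\in\mathbb R\times\mathbb R^{m-1}$, with $ud=\tau$.

**Lemma 6.6** *Let $K\ge1$ be an integer and $\xi=8^{-K}$. For any deterministic rule producing $(m-1)K$ trial points, there is a finite symmetric instance, with an exact oracle, such that $z^*=1$,*

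$$\|u\|_\infty\le\sigma(u)\le3\|u\|_\infty\ \text{ for all }u,\qquad \sigma(u^j)\ge(1+4\xi)|\tau^j|\ \text{ for all }j .$$

*Proof* For each coordinate $x_i$, maintain an integer $k_i$ and an interval $I_i=[c_i-4^{-k_i},c_i+4^{-k_i}]$, starting from $k_i=c_i=0$. Put

$$\Phi_i(u)=|\tau|+2^{-k_i}\big(|x_i-\tau c_i|+\tfrac124^{-k_i}|\tau|\big).$$

Given $u^j$, choose $i$ maximizing $\Phi_i(u^j)$, and an endpoint $\gamma$ of $I_i$ maximizing $|x^j_i-\tau^j\gamma|$. Define the polyhedral seminorm

$$\phi^j(u)=\big(1-\tfrac128^{-k_i}\big)|\tau|+2^{-k_i}|x_i-\tau\gamma|.$$

Then $\phi^j\le\Phi_i$, with equality at $u^j$. Answer exactly for $\max\{\|\cdot\|_\infty,\phi^1,\dots,\phi^j\}$. Replace $I_i$ by its quarter adjacent to $\gamma$, and increase $k_i$ by 1.

This update moves $c_i$ by $3/4$ of the old half-length. Since $\frac12(\frac34+\frac18)\le\frac12$, it does not increase $\Phi_i$ anywhere. Thus $\phi^l(u^j)\le\phi^j(u^j)$ for $l>j$, and all answers are exact for the final maximum $\sigma$.

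The final centers $c$ satisfy $\phi^j(1,c)\le1$ for every $j$, so $z^*=1$. Before each call, some $k_i$ is at most $K-1$, whence $\sigma(u^j)\ge\Phi_i(u^j)\ge(1+4\xi)|\tau^j|$. Finally, $|\gamma|\le1$ gives $\phi^j\le3\|\cdot\|_\infty$. □

**Proposition 6.7** *Let $K\ge1$ satisfy $4\cdot8^{-K}>\varepsilon$ or $2\cdot8^K\le s$. In the exact setting of Theorem 1.1, a deterministic method needs at least $(m-1)K$ calls.*

*Proof* The first case is immediate from Lemma 6.6. In the second, subtract $(1-\xi)d$ from every column and every answer in that construction. The answers are then exact for $\sigma'(u)=\sigma(u)-(1-\xi)\tau$.

Since $|\tau|\le\sigma(u)$, we have $\xi\sigma\le\sigma'\le2\sigma$. The asymmetry is therefore at most $2/\xi\le s$. As $\sigma'(1,c)=\xi$, the new optimal value is at least $1/\xi$. But $\sigma'(u^j)\ge5\xi|\tau^j|$, so every feasible trial point has value at most $1/(5\xi)$. □

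### 6.4 Synthesis

*Proof of Theorems 1.1 and 1.2* The upper bounds are Propositions 5.3 and 5.4. For $2\le\alpha<10^4$, use the former with $\varepsilon=1$.

For large $m$, Propositions 6.3 and 6.5 give the lower bounds of Theorem 1.2. For bounded $m$, it is enough that one call is needed, the scale of $U$ being unknown.

Taking $\alpha=2$ gives $\Omega(m\log m)$ in Theorem 1.1. Proposition 6.7 gives $\Omega(m\log(1/\varepsilon))$ for $\varepsilon<1/2$, and $\Omega(m\log s)$ for $s\ge16$. Outside these ranges, the corresponding term is $O(m)$. The largest of the three bounds is thus $\Omega(m\log(ms/\varepsilon))$. □

## 7 Separation oracles

A *separation oracle* either states that $u\in U$, or returns $a$ such that $ua>1$ and $u'a\le1$ on $U$. These vectors serve as columns in (1.2). An exact value and subgradient of any convex constraint $h(\cdot)$ with $h(0)<0$ provide such an oracle.

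*Proof of Theorem 1.3* For a unit vector $u$, maintain numbers $t^-<t^+$ and a column $a$ with $t^-u\in U$ and $t^+ua>1$. One call allows us to start from $t^-=r$ and $t^+=2R$. Each further call, at $\sqrt{t^-t^+}\,u$, halves $\log(t^+/t^-)$. After $\lceil\log_2\log_2(2R/r)\rceil$ such calls, $t^+\le2t^-$, and hence $ua\ge\sigma(u)/2$.

Use this search in Step A only, and take $\bar s=2s$. In Procedure 4.1, set $\hat u=u$ if the centroid is feasible, and append the returned cut otherwise. The proofs of Sect. 5.1 apply, with $\hat u\in U$. This gives the upper bound.

For the lower bound, note that exact pricing provides separation. The instances of Proposition 6.3 with $\alpha=2$ lie between balls of radii $1/m$ and $m^{3/2}$. Those of Proposition 6.7 lie between balls, also fixed in advance, whose ratio is at most $3s\sqrt m$. After scaling, they are all admissible when $R/r\ge m^3s$. At least one call is needed in any case, since $U$ could be either of the given balls. This proves the term $\Omega(m\log(ms/\varepsilon))$.

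For the other term, write again $u=(\tau,x)$. For each $i\le m-1$, maintain an interval $I_i$ of length $\ell_i$ and a width $w_i<\ell_i$. Start from $I_i=[0,1]$ and $w_i=w_0:=\sqrt{2m}\,r/R$. Put

$$L_i=\ln(\ell_i/w_i),\qquad \rho_i=w_ie^{L_i/m},\qquad D_i(u)=\max_{c\in I_i}|x_i-\tau c| .$$

The initial constraint is $\|u\|_\infty\le1$. Answer a call at $u$ by the first applicable rule.

1. If $u$ violates an existing constraint, return that constraint.
2. If $D_i(u)>\rho_i$ for some $i$, let the endpoint $\gamma$ attain $D_i(u)$. Add the constraint $|x_i-\tau\gamma|\le\rho_i$ and return its violated side. Replace $I_i$ by its subinterval of length $\rho_i$ adjacent to $\gamma$.
3. Otherwise, accept $u$ and replace every $w_i$ by $\rho_i$.

An accepted point satisfies $D_i(u)\le w_i$ from then on, so it satisfies all later constraints. The answers are therefore correct for the final polytope $U$. This polytope is symmetric and lies between balls of radii $w_0/\sqrt2$ and $\sqrt m$, whose ratio is $R/r$. It contains $(1,c)$ whenever each $c_i$ lies in the final $I_i$, so $z^*=1$.

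Rule 2 divides one $L_i$ by $m$, and rule 3 multiplies all of them by $1-1/m$. Each call thus lowers $\sum_i\ln L_i$ by at most $1+\ln m$. Initially, $L_i\ge\frac23\ln(R/r)$. Hence some $L_i$ is still at least 2 after $N$ calls, provided that

$$N\le\frac{(m-1)\big(\ln\ln(R/r)-\ln3\big)}{1+\ln m}.$$

For this $i$, every accepted point satisfies $|\tau|\ell_i/2\le D_i(u)\le w_i$, so $|\tau|\le2e^{-2}<1/2$. No trial point is then both feasible and within a factor 2 of optimal. This gives the second term, up to an $O(m)$ loss absorbed by the first. □

For $R/r\ge m^3s$, the two bounds of Theorem 1.3 agree as long as $\log(R/r)$ is bounded by a fixed power of $ms/\varepsilon$. Beyond that range, we leave a gap of at most a factor $O(\log m)$. We also leave open whether randomization can remove the term $m\log m$ when pricing is exact.
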